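\documentclass[12pt, conference, onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,graphicx,algorithm,algorithmic}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Threshold Group Testing with an Arbitrary Positive Gap:\\ Nearly Optimal Randomized Designs with Efficient Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
A set $S$ of defective items, $u\le|S|\le d$, is hidden among $n$ items. A pool tests positive when it holds at least $u$ of them and negative when it holds at most $\ell$; an adversary decides all other outcomes. We let the thresholds and the gap $g=u-\ell-1\ge1$ grow, and ask how many non-adaptive tests are needed to misclassify at most $m$ items. The answer is governed by
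\[
\Psi_c=d\sqrt u+dg\Big(1+\frac{c\,gd}{um}\Big)^{g}+u\Big(\frac{cu}{m}\Big)^{g}.
\]
For absolute constants $C,c>0$ and $Cg\le m\le d$, we give a randomized design with $t=O(\Psi_C\log^5d\,\log n\,\log\frac1\epsilon)$ tests, failure probability $\epsilon$ and decoding time $\poly(t)$. If $d\ge4u$, $n\ge64d^2$ and $1\le m\le d/8$, every randomized design with failure probability $1/3$ needs $t\log(t+1)=\Omega(\Psi_c\log n)$. Under the promise $|S|\ge2u$, both statements hold with the last term of $\Psi$ removed. Under that promise and $d\ge4u$, the best accuracy for a budget $(d\log n)^C\le t\le\e^g$ is $\Theta(\min\{d,\,g^2d/(u\log t)\})$ misclassified items, with or without adaptivity and randomness. Earlier non-adaptive schemes for an adversarial gap have test bounds exponential in $u$, and their decoders enumerate $\binom nu$ sets.
\end{abstract}

\section{Introduction}
\label{sec:intro}

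Group testing, which originates with Dorfman~\cite{dorfman}, locates a small set $S$ of defective items among $n$ items by testing pools. In the threshold model of Damaschke~\cite{damaschke}, a pool with at least $u$ defective items is positive, a pool with at most $\ell$ is negative, and nothing is promised about the other pools. The number $g=u-\ell-1$ is the \textit{gap}. A positive gap rules out exact identification, because two nested sets that differ in $g$ items can produce the same outcomes on all pools. With enough tests, $S$ can be found up to $g$ false positives and $g$ false negatives~\cite{damaschke}.

In non-adaptive threshold group testing (NATGT), all pools are fixed before any outcome is seen. A \textit{deterministic} scheme must work for every $S$ with $u\le|S|\le d$. A \textit{randomized} scheme must work for each such $S$ with high probability. In both cases one wants few tests and a decoder whose running time is polynomial in the number of tests rather than in $n$.

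Most work concerns $g=0$. De Marco et al.~\cite{demarco} obtained subquadratic designs when $|S|$ is known. Bui, Kuribayashi, Cheraghchi and Echizen~\cite{bui17} gave efficiently decodable schemes, which were improved in~\cite{bui24}. Sharp results for fixed thresholds and random designs have appeared recently~\cite{hofstad,coja}. The paper~\cite{bui17} ends with three problems: to handle a positive gap, to lower the number of tests in randomized decoding, and to handle noise.

Less is known when the gap is positive and adversarial. The schemes of Chen and Fu~\cite{chenfu} and of Bui, Cheraghchi and Echizen~\cite{bui20} need a number of tests exponential in $u$, and their decoders go through all $u$-subsets of the population. Cheraghchi~\cite{cheraghchi} showed that $d^{g+2}$ is the right order for deterministic schemes, up to logarithmic factors, when the thresholds are constants. His upper bound carries a factor $(8u)^u$ (see~\cite{bui20}) and has no efficient decoder. Much smaller designs exist if the outcomes in the gap are random with a known law~\cite{chan,reisizadeh}, but that assumption removes the adversary.

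A related problem is reconstruction from \textit{counting} queries with adversarial additive error $g$. There, polynomially many queries leave roughly $g^2$ wrong items~\cite{dinur,chenwang,liwang}. Li and Wang~\cite{liwang} observe that lower bounds carry over to threshold tests, and that the threshold literature has treated only the accuracy $\Theta(g)$. A threshold test gives much less than a noisy count. It returns one bit, and this bit is informative only if the pool happens to hold about $u$ defective items.

\textit{\textbf{Contributions:}} We find the trade-off between the number of tests and the number $m$ of misclassified items for randomized NATGT, without assuming that $u$ or $g\ge1$ is bounded. For $c>0$, let
\begin{equation}
\label{eq:phi}
\Phi_c(m)=d\sqrt u+dg\Big(1+\frac{c\,gd}{um}\Big)^{g},\qquad
\Psi_c(m)=\Phi_c(m)+u\Big(\frac{cu}{m}\Big)^{g}.
\end{equation}
Changing $c$ is the same as rescaling $m$. We prove the following for absolute constants $C,c>0$.
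\begin{enumerate}
\item For $Cg\le m\le d$, there is a randomized scheme with $t=O(\Psi_C(m)\log^5d\log n\log\frac1\epsilon)$ tests and decoding time $\poly(t)$ (Theorem~\ref{thr:rnd}). A deterministic scheme follows with $d\log n$ in place of $\log\frac1\epsilon$ (Theorem~\ref{thr:det}).
\item For $d\ge4u$, $n\ge64d^2$ and $1\le m\le d/8$, every randomized scheme with failure probability $1/3$ has $t\log(t+1)=\Omega(\Psi_c(m)\log n)$ (Theorem~\ref{thr:lower}). So in this range, if any scheme reaches accuracy $m$ with $t$ tests, ours reaches accuracy $O(m+g)$ with $O(t\log t\log^5d)$ tests.
\item If $|S|\ge2u$ is promised, both statements hold with $\Phi$ in place of $\Psi$. The exponential factor in $\Phi$ is needed even by adaptive algorithms, for $d\ge4u$ and $1\le m\le d/800$ (Theorem~\ref{thr:adaptive}).
\end{enumerate}

For example, let $|S|\ge2u$, $d\ge4u$ and $g\le\sqrt u$. Then $O(d\sqrt u\log^5d\log n)$ tests leave $O(g^2d/u)$ misclassified items with constant failure probability. A larger budget $t\le\e^g$ improves this by a factor of at most $O(\log t)$. If instead $g\ge\sqrt{u\log t}$, then $t$ tests leave $\Omega(d)$ misclassified items. Corollary~\ref{cor:budget} gives the precise statement. Table~\ref{tbl:comparison} compares our schemes with earlier ones.

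The results have three limitations. Our best accuracy is $Cg$ rather than $2g$. Our matrices are not explicit. The deterministic bound is not shown to be optimal, as it exceeds the randomized one by a factor $d\log n$. We have also made no attempt to keep the constants small, including the exponent in the decoding time.

\begin{table}[ht]
\caption{Non-adaptive schemes for an adversarial gap $g\ge1$. Here $d'=d+g+1$.}
\label{tbl:comparison}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|c|c|c|c|}
\hline
Scheme & Misclassified items & Number of tests $t$ & Decoding complexity & Type\\
\hline
\cite{chenfu,bui20} & $\le2g$ & $O\big((\frac{d'}{u})^u(\frac{d'}{d-\ell})^{d-\ell}d'\log\frac n{d'}\big)$ & at least $\binom nu$ & Deterministic\\
\hline
\cite{cheraghchi} & $\le2g$ & $O\big((8u)^ud^{g+2}\log d\log\frac nd\big)$ & none given & Deterministic\\
\hline
\textbf{Theorem~\ref{thr:det}} & any $m\in[Cg,d]$ & $O(\Psi_C(m)\,d\log^5d\log^2n)$ & $\poly(t)$ & Deterministic\\
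\hline
\textbf{Theorem~\ref{thr:rnd}} & any $m\in[Cg,d]$ & $O(\Psi_C(m)\log^5d\log n\log\frac1\epsilon)$ & $\poly(t)$ & Randomized\\
\hline
\end{tabular}}
\end{table}

Several ingredients come from earlier work. Complementary pools are used in~\cite{bui17}, and lowering the threshold by adding a pad of defective items is used in~\cite{damaschke,cheraghchi}. Decoding bounded-error counts by linear programming is due to Dinur and Nissim~\cite{dinur}. Answering with the typical value is the usual route to lower bounds in that setting. Hashing with voting, halving the residual error, and spelling out an index with an error-correcting code are standard in sparse recovery~\cite{charikar,glps}. The rounding in Lemma~\ref{lem:coarse} is Maurey's empirical method~\cite{pisier}.

\section{Preliminaries}
\label{sec:pre}

We use the following notation.
\begin{enumerate}
\item $0\le\ell<u\le d\le n$, $g=u-\ell-1\ge1$ and $G=g+1$. Thus $2\le G\le2g$.
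\item $S$ is the defective set, $k=|S|$, and $\mathbf x$ is the indicator vector of $S$. An estimate of $S$ is written $\hat S$, with indicator vector $\hat{\mathbf x}$.
\item For a vector $\mathbf w$ and a set $B$, $w(B)=\sum_{i\in B}w_i$ and $|w|(B)=\sum_{i\in B}|w_i|$.
\item A random set of \textit{density} $p$ contains each item independently with probability $p$.
\item Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The constants $C_0,C_1,\dots$ are fixed. All constants hidden in $O(\cdot)$ and $\poly(\cdot)$ are absolute.
\end{enumerate}

\subsection{Problem definition}

The rows of a $t\times n$ binary matrix $\cT$ are the pools. An outcome vector is \textit{admissible} for $S$ if every pool $P$ with $x(P)\ge u$ is positive and every pool with $x(P)\le\ell$ is negative.

\begin{definition}
A matrix and a decoder \textit{$m$-identify} $S$ if, for every outcome vector admissible for $S$, the output $\hat S$ satisfies $|\hat S\triangle S|\le m$. A \textit{randomized scheme} with accuracy $m$ and failure probability $\epsilon$ is a random pair of a matrix and a decoder that $m$-identifies each $S$ with $u\le|S|\le d$ with probability at least $1-\epsilon$. A \textit{deterministic scheme} is one pair that $m$-identifies all these sets.
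\end{definition}

The outcomes in the gap may therefore depend on $S$ and on the whole matrix. Under the \textit{promise} $|S|\ge2u$, only sets with $2u\le|S|\le d$ have to be identified.

\subsection{Complementary pools}

A set $B$ can be queried in two \textit{orientations}. In the \textit{direct} orientation we test $B$, let $y(B)\in\{0,1\}$ be the outcome, and put $(a,v)=(\ell,u)$. In the \textit{complemented} orientation we test the complement of $B$, let $y(B)$ be one minus the outcome, and put $(a,v)=(k-u,k-\ell)$. In both cases $a\ge0$, $v=a+G$, and
\begin{equation}
\label{eq:oriented}
x(B)\le a\ \Longrightarrow\ y(B)=0,\qquad x(B)\ge v\ \Longrightarrow\ y(B)=1.
\end{equation}
In the complemented orientation the decoder does not know $a$ and $v$.

\subsection{Two probabilistic inequalities}

\begin{lemma}
\label{lem:tools}
(a) Let $\xi_i\in[0,1]$ be independent labels and $B_p=\{i:\xi_i\le p\}$. For every real vector $\mathbf w$ and every $\bar p\in[0,1]$,
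\[
\Ex\sup_{p\le\bar p}\big|w(B_p)-\Ex w(B_p)\big|\le4\Big(\sum_iw_i^2\Pr[\xi_i\le\bar p]\Big)^{1/2}.
\]
(b) If $Y_1,\dots,Y_T$ are independent copies of $Y\ge0$ and $z>0$, then
\[
\Pr\Big[\sum_jY_j\le T(\Ex Y-z)\Big]\le\exp\Big(-\frac{Tz^2}{2\,\Ex Y^2}\Big).
\]
\end{lemma}

\begin{proof}
(a) By symmetrization, the left side is at most $2\,\Ex\sup_{p\le\bar p}|\sum_{i\in B_p}\varepsilon_iw_i|$, where the $\varepsilon_i$ are independent uniform signs. Given the labels, these sums are partial sums of a martingale. Doob's $L^2$ inequality bounds the conditional expectation of the supremum by $2(\sum_{i\in B_{\bar p}}w_i^2)^{1/2}$. Now apply Jensen's inequality.

(b) For $\theta\ge0$ we have $\Ex\e^{-\theta Y}\le\exp(-\theta\Ex Y+\theta^2\Ex Y^2/2)$. Apply Markov's inequality with $\theta=z/\Ex Y^2$.
\end{proof}

\section{Proposed scheme}
\label{sec:scheme}

In this section the population is $[q]$ with $q=20d^2$, and the target accuracy $m_0$ satisfies $C_0G\le m_0\le d$. The large constant $C_0$ is chosen last. Section~\ref{sec:main} passes from $q$ items to $n$ items. Fix $S\subseteq[q]$ with $u\le k\le d$.

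The decoder first estimates $k$ and selects an orientation. We say that an orientation and two powers of two $K,V$ \textit{fit} $S$ if
\begin{equation}
\label{eq:fit}
k\le K\le128k,\qquad v\le V\le128v,\qquad v\le0.6k.
\end{equation}
The decoder then works in \textit{rounds}, each of which reads its own block of the matrix. A round has a further parameter $E$, a power of two with $C_0G\le E\le K$. It receives a set $\hat S$ with $|\hat S\triangle S|\le E$. In the complemented orientation it also receives a number $\tilde k$ with $|\tilde k-k|\le4G$. The block \textit{succeeds} if, for \textit{all} such inputs and all admissible outcomes, the round returns a set within distance $E/2$ of $S$. This uniformity is needed because the adversary sees the whole matrix and can influence $\hat S$.

The key quantity is
\[
\lambda=EV/K,
\]
which is the order of the number of misclassified items in a random query that holds $v$ defective items. By \eqref{eq:fit} and $E\le K$,
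\begin{equation}
\label{eq:lambda}
\lambda/128\le Ev/k\le128\lambda,\qquad v\ge\lambda/128.
\end{equation}
If $\lambda$ is much larger than $G$, a moderate deviation in the errors can cross the gap, and we use a linear program. Otherwise a query has to collect about $G$ errors at once, and we use a combinatorial decoder.

\subsection{Estimating the number of defective items}

\begin{lemma}
\label{lem:estimate}
There is a random block with $O(d\sqrt u\log d)$ pools if $G\le u/1000$, and $O(\e^u\log^2d)$ pools otherwise, for which the following holds with probability at least $1-1/q$. From every admissible outcome vector one obtains an orientation and powers of two $K,V$ such that:
\begin{enumerate}
\item $k\le K\le128k$, and the parameters fit $S$ if $k\ge2000G$;
\item in the direct orientation, $u\le V<2u$;
\item the complemented orientation is returned only if $k<2u$. In that case $G\le V\le128u$, and one also obtains $\tilde k$ with $|\tilde k-k|\le4G$.
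\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Case $G\le u/1000$.} Let $J=\lceil100d\sqrt u\rceil$ and $\rho=J/(k+1)\ge50\sqrt u$. Test independent pools of densities $1/J,2/J,\dots,1$. For $i\in\{\ell+1,u\}$, let $Y_i$ count the pools with fewer than $i$ defective items. The number $Y$ of negative outcomes lies in $[Y_{\ell+1},Y_u]$.

Let $\xi$ be the $i$th smallest of $k$ independent uniform labels, and let $\xi'$ be an independent copy. Then $\Ex\xi=i/(k+1)$ and $\mathrm{Var}\,\xi\le u/(k+1)^2$. A pool of density $p$ has fewer than $i$ defective items with probability $\Pr[\xi>p]$. Hence $|\Ex Y_i-\rho i|\le1$ and
\[
\mathrm{Var}\,Y_i=\sum_{j=1}^J\Pr[\xi'\le j/J<\xi]\le J\,\Ex(\xi-\xi')_++1\le\rho\sqrt u+1.
\]
By Chebyshev's inequality, $|Y_i-\rho i|\le\rho$ with probability at least $0.9$. So with probability at least $0.8$, all admissible outcomes give $\rho\ell\le Y\le\rho(u+1)$. Replacing $Y$ by the median of $O(\log q)$ repetitions raises this probability to $1-1/q$. The number $\tilde k=Ju/Y$ then satisfies $|\tilde k-k|\le2Gk/u\le k/500$.

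Let $K$ be the least power of two that is at least $1.01\tilde k$. If $\tilde k\ge1.9u$, choose the direct orientation and $V\in[u,2u)$. Then $v=u\le0.6k$. Otherwise choose the complemented orientation. Then $k\le1.91u$, so $|\tilde k-k|\le4G$ and $G\le v=k-\ell\le\min\{u,0.6k\}$. Since $\tilde k-\ell+4G\in[v,9v]$, rounding this number up to a power of two gives $V$.

\textit{Case $G>u/1000$.} For every power of two $K'\in[u,2d)$, test $\lceil C\e^u\log q\rceil$ pools of density $u/(2K')$. If $K'\ge k$, such a pool has no defective item with probability at least $\e^{-u}$. If $K'\le k/64$, its expected count is at least $32u$, so it has fewer than $u$ defective items with probability at most $\e^{-4u}\le\e^{-u}/8$.

Take the least $K'$ for which at least a fraction $\e^{-u}/2$ of the outcomes are negative. By the Chernoff bound, with probability at least $1-1/q$ all admissible outcomes give $k/64<K'<2k$. Return $K=64K'$, the direct orientation and $V\in[u,2u)$. If $k\ge2000G$, then $v=u\le k/2$.
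\end{proof}

\subsection{When a query contains many misclassified items}

Assume that the parameters fit $S$. Let $\bar p=\min\{0.8,\,200V/K\}$ and $s=\lceil\sqrt\lambda\rceil$. By \eqref{eq:fit},
\[
1.3v\le\bar pk\le200V,\qquad \bar pE\le200\lambda.
\]
A \textit{random query} is a pair $(p,B)$, where $p$ is uniform in $[0,\bar p]$ and $B$ has density $p$. The next lemma shows that a random query can be near the threshold and have a large deviation at the same time.

\begin{lemma}
\label{lem:separate}
There are constants $c_2,C_2>0$ with the following property. Let $\mathbf w\in[-1,1]^q$ satisfy $\|\mathbf w\|_1\le5E$ and have at least $E/2$ entries with $|w_i|\ge1/2$. Let $\sigma\in\{-1,1\}$, let $I\subseteq[0.9v,1.1v]$ consist of $s$ consecutive integers, and let $\sqrt\lambda\le\kappa\le c_2\lambda$. Then a random query satisfies
\begin{equation}
\label{eq:separate}
x(B)\in I,\qquad |w|(B)\le C_2\lambda,\qquad \sigma\big(w(B)-p\,w([q])\big)\ge\kappa
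\end{equation}
with probability at least $c\,(s/V)\exp(-C\kappa^2/\lambda)$.
\end{lemma}

\begin{proof}
Write $B=B_p=\{i:\xi_i\le p\}$ for independent uniform labels $\xi_i$, whose law we denote by $\mathbb P$. Let $F$ be a set of $E/2$ indices with $|w_i|\ge1/2$. Put $p_1=v/(3k)\le0.2$ and $\theta=C_3\kappa/\lambda$, where $C_3$ is chosen below. We then take $c_2$ so small that $\theta\le0.01$, and that $v\ge\lambda/128\ge1/(128c_2^2)$ is large.

We tilt the labels as follows. For $i\in F$, put $\sigma_i=\sigma\,\mathrm{sign}(w_i)$. Give $\xi_i$ the probability density $1+\sigma_i\theta$ on $[0,p_1]$, $1-\sigma_i\theta$ on $[1-p_1,1]$, and $1$ in between. The other labels stay uniform. Call this product law $\mathbb Q$. For $p\in[p_1,\bar p]$, \eqref{eq:lambda} gives
\begin{equation}
\label{eq:tilt}
\sigma\big(\Ex_{\mathbb Q}w(B_p)-p\,w([q])\big)=\theta p_1\sum_{i\in F}|w_i|\ge\frac{\theta p_1E}{4}\ge\frac{C_3\kappa}{1536}.
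\end{equation}
Let $\xi^*$ be the least $p$ with $x(B_p)\in I$. Each of the following events has $\mathbb Q$-probability at least $0.9$.
\begin{enumerate}
\item $x(B_{p_1})<0.9v$ and $x(B_{\bar p})>1.1v$. Indeed, the two means are at most $0.34v$ and at least $1.28v$, and Chebyshev's inequality applies.
\item $|w|(B_{\bar p})\le C_2\lambda$. This is Markov's inequality with $C_2=10100$.
\item $|w(B_p)-\Ex_{\mathbb Q}w(B_p)|\le1300\sqrt\lambda$ for all $p\le\bar p$. This follows from Lemma~\ref{lem:tools}(a) and Markov's inequality.
\item Either $\xi^*>0.8$, or fewer than $s$ defective items have labels in $(\xi^*,\xi^*+s/(60k)]$. To see this, condition on a value $\xi^*\le0.8$ and on the set of defective items with labels at most $\xi^*$. Every other defective label has conditional density at most $1.01/(0.99\cdot0.2)<6$. So the expected number of them in the interval is at most $s/10$.
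\end{enumerate}
Let $\mathcal E$ be the intersection of these events, and take $C_3=1536\cdot1301$. On $\mathcal E$, every $p\in[\xi^*,\xi^*+s/(60k)]$ has $x(B_p)\in I$, and hence lies in $[p_1,\bar p]$. By \eqref{eq:tilt} and events 2 and 3, every such $p$ satisfies \eqref{eq:separate}. So given labels in $\mathcal E$, the probability of \eqref{eq:separate} is at least $s/(60k\bar p)\ge cs/V$.

Finally, the Cauchy--Schwarz inequality gives
\[
0.36\le\mathbb Q(\mathcal E)^2\le\mathbb P(\mathcal E)\,\Ex_{\mathbb P}\Big(\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}\Big)^2=\mathbb P(\mathcal E)\,(1+2p_1\theta^2)^{E/2}\le\mathbb P(\mathcal E)\,\e^{C\kappa^2/\lambda}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:coarse}
There is a constant $C_1\ge1$ such that, for $\lambda\ge C_1G$, there is a random block with
\[
O\big(K\sqrt\lambda\,\e^{CG^2/\lambda}\log^2d\big)
\]
pools that succeeds with probability at least $1-1/q$ whenever the parameters fit $S$. The round takes time polynomial in $d$ and in the number of pools.
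\end{lemma}

\begin{proof}
The block consists of $t_0$ independent random queries in the given orientation. The decoder finds $\mathbf z\in[0,1]^q$ with $\|\mathbf z-\hat{\mathbf x}\|_1\le E$ such that
\[
z(P)\ge\ell+1\ \text{ for every positive pool }P,\qquad z(P)\le u-1\ \text{ for every negative pool }P.
\]
This is a linear program, and $\mathbf x$ is feasible. The decoder returns $\{i:z_i>1/2\}$.

\textit{A property of the block.} Let $\kappa=G+s+C_4\sqrt\lambda$, where $C_4$ depends only on $C_2$ and is fixed below. Let $I_1=\{a-s+1,\dots,a\}$ and $I_2=\{v,\dots,v+s-1\}$. If $C_1$ is large, then $\kappa\le c_2\lambda$, and $I_1,I_2\subseteq[0.9v,1.1v]$ by \eqref{eq:lambda}.

For an even integer $L$, at most $(2q+1)^{5EL}$ vectors $\mathbf w$ as in Lemma~\ref{lem:separate} have all entries in $\frac1L\mathbb Z$. Also $\kappa^2/\lambda\le2G^2/\lambda+O(1)$. Take
\[
t_0=\big\lceil C\,EL\,(V/\sqrt\lambda)\,\e^{CG^2/\lambda}\log q\big\rceil.
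\]
By a union bound, with probability at least $1-1/q$ the block contains a query satisfying \eqref{eq:separate} for every such $\mathbf w$, both signs $\sigma$, and both intervals $I_1,I_2$. Assume that this is the case.

We choose $L=\Theta(\log q+G^2/\lambda)$ so large that $4(t_0+1)\e^{-L/2}<1$. Since $EV=K\lambda$, the number $t_0$ has the claimed order.

\textit{Discretization.} Let $\mathbf z$ be feasible and $\boldsymbol\delta=\mathbf x-\mathbf z$, so $\|\boldsymbol\delta\|_1\le2E$. Every misclassified item has $|\delta_i|\ge1/2$. Suppose that at least $E/2$ entries have this property.

Round each $\delta_i$ independently and without bias to a neighboring multiple $w_i$ of $1/L$. Then $|w_i|$ is an unbiased rounding of $|\delta_i|$. The rounding error is at most $1/L$ and has variance at most $|\delta_i|/L$. By Bernstein's inequality, for a fixed set $B$ each of the inequalities
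\begin{equation}
\label{eq:round}
|w(B)-\delta(B)|\le\sqrt{|\delta|(B)}+1,\qquad \big||w|(B)-|\delta|(B)\big|\le\sqrt{|\delta|(B)}+1
\end{equation}
fails with probability at most $2\e^{-L/2}$. So some rounding $\mathbf w$ satisfies \eqref{eq:round} for $B=[q]$ and for all queries in the block. It has $\|\mathbf w\|_1\le5E$. As $L$ is even, it also has at least $E/2$ entries with $|w_i|\ge1/2$.

Consider a query that satisfies \eqref{eq:separate} for this $\mathbf w$. The second inequality in \eqref{eq:round} gives $|\delta|(B)\le2|w|(B)+3\le2C_2\lambda+3$. Moreover, $p\sqrt{2E}\le\sqrt{2\bar pE}\le20\sqrt\lambda$. Put $\Delta=\delta(B)-p\,\delta([q])$. For a suitable $C_4$, the first inequality in \eqref{eq:round} yields
\[
\sigma\Delta\ge\kappa-C_4\sqrt\lambda=G+s.
\]

\textit{A violated constraint.} Let $P$ be the pool tested for this query. In the direct orientation, $\delta(P)=p\,\delta([q])+\Delta$. In the complemented orientation, $\delta(P)=(1-p)\delta([q])-\Delta$. In either orientation, the conditions $x(B)\in I_1$ and $x(B)\in I_2$ are, in some order, the conditions $u\le x(P)<u+s$ and $\ell-s<x(P)\le\ell$.

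If $\delta([q])\ge0$, choose the sign and the interval so that $\delta(P)\ge G+s$ and $u\le x(P)<u+s$. Then $P$ is positive, but $z(P)<\ell$. If $\delta([q])<0$, choose them so that $\delta(P)\le-G-s$ and $\ell-s<x(P)\le\ell$. Then $P$ is negative, but $z(P)>u$. Both cases contradict the feasibility of $\mathbf z$.
\end{proof}

\subsection{When a query contains few misclassified items}

Here the exponent $g$ has to be obtained exactly. We group items into cells and recover most of the cell counts by a small exhaustive search. The recovered counts then vote on the items.

\begin{lemma}
\label{lem:fine}
For $\lambda<C_1G$, there is a random block with
\[
O\big(Kg\,(1+Cg/\lambda)^g\log^2d\big)
\]
pools that succeeds with probability at least $1-1/q$ whenever the parameters fit $S$. The round takes time polynomial in $d$ and in this bound.
\end{lemma}

\begin{proof}
\textit{Construction.} Put
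\[
\tau=\lfloor10^7\lambda\rfloor,\quad r=G+2\tau,\quad f=\Big\lfloor\frac E{22}\Big\rfloor,\quad \gamma=\frac{V}{10^5rK},\quad b=\Big\lceil\frac{3r}{\gamma f}\Big\rceil,\quad\beta=b\gamma.
\]
Then $\lambda\le r=O(G)$, $\gamma E=\lambda/(10^5r)\le10^{-5}$ and $3r\le\beta f\le4r$. If $C_0$ is large, then $E\le25f$, $f\ge4G$ and $\beta\le0.2$, and $k\ge E/128$ is large.

A \textit{gadget} is formed as follows. Independently, each item is put into a reservoir $R$ with probability $\min\{0.8,10^5V/K\}$, into each of $b$ cells $\Gamma_1,\dots,\Gamma_b$ with probability $\gamma$, or nowhere. These choices are mutually exclusive. Next we draw $\lceil CV\log q\rceil$ independent \textit{pads} $W\subseteq R$, each with its own density chosen uniformly in $[0,1]$. Given $R$, the count $x(W)$ is uniform on $\{0,\dots,x(R)\}$. For every union $Q$ of at most $r$ cells and every pad $W$, we query $Q$ and $Q\cup W$. The block consists of $T=\lceil CE\log q\rceil$ independent gadgets.

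Let $M=\e b/r$, so that $\e\le M=O(G/\lambda)$. The number of sets $Q$ in a gadget is at most
\[
M^r=M^GM^{2\tau}\le M^G\e^{2\tau M}\le(CG/\lambda)^G.
\]
Thus the extra $2\tau$ in the exponent costs only a factor $\e^{O(G)}$. The block has $O(EV(CG/\lambda)^{g+1}\log^2q)$ pools. This is the stated bound because $EV=K\lambda$.

\textit{A property of the block.} Let $D,F\subseteq[q]$ with $|D|\le E$ and $|F|=f$, and let $h=\lfloor v/(4r)\rfloor$. A gadget is \textit{good} if $|D\cap R|\le\tau$, its cells contain at most $10^4r$ items of $D$, and every number in $\{0,\dots,v\}$ equals $x(W)$ for some pad. A pair consisting of an item $i\in F$ and a gadget is \textit{useful} if the gadget is good and $i$ lies in a cell that contains no other item of $D\cup F$ and at most $h$ other defective items.

Condition on $i$ lying in a given cell. By Markov's inequality, each of the following has probability at most $0.01$:
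\begin{itemize}
\item $|D\cap R|>\tau$, since the mean is at most $10^5\lambda$;
\item the cells contain at least $10^4r$ other items of $D$, since $\beta E\le100r$;
\item the cell of $i$ contains another item of $D\cup F$, since $\gamma E\le10^{-5}$;
\item the cell of $i$ contains more than $h$ other defective items, since $\gamma k\le(h+1)/100$;
\item $x(R)>10^7V$.
\end{itemize}
The mean of $x(R)$ is at least $\min\{0.8(k-1),390v\}$, and $v\le0.6k$. So $x(R)<v$ has probability at most $0.01$ by Chebyshev's inequality. If $v\le x(R)\le10^7V$, the pads miss some value in $\{0,\dots,v\}$ with probability at most $0.01$.

The number $Y$ of useful pairs in one gadget therefore has $\Ex Y\ge0.93\beta f$. Also $\Ex Y^2\le\beta f+(\beta f)^2\le2(\beta f)^2$. Apply Lemma~\ref{lem:tools}(b) with a union bound over the at most $(q+1)^{2E}$ choices of $(D,F)$, and apply the Chernoff bound to each item. With probability at least $1-1/q$:
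\begin{itemize}
\item[(P1)] for all $D$ and $F$, there are at least $0.9\beta fT$ useful pairs;
\item[(P2)] every item lies in a cell in at most $1.05\beta T$ gadgets.
\end{itemize}
Assume (P1) and (P2), and set $D=\hat S\triangle S$.

\textit{Decoding one gadget.} Let $a'$ be a guess for $a$. The decoder searches for integers $N_1,\dots,N_b\ge0$ with $\sum_j|N_j-\hat x(\Gamma_j)|\le10^4r$ such that, for all queried $Q$ and $W$,
\begin{align}
y(Q)=1&\ \Longrightarrow\ N(Q)\ge1,\label{eq:c1}\\
y(Q\cup W)=1&\ \Longrightarrow\ N(Q)+\hat x(W)\ge a'+1-\tau,\label{eq:c2}\\
y(Q\cup W)=0&\ \Longrightarrow\ N(Q)+\hat x(W)\le a'+g+\tau.\label{eq:c3}
\end{align}
Here $N(Q)$ is the sum of $N_j$ over the cells forming $Q$. There are at most $\binom{2b+10^4r}{10^4r}\le M^{O(g)}$ candidates, which gives the time bound.

In a good gadget, $|\hat x(W)-x(W)|\le\tau$ for every pad. So by \eqref{eq:oriented} the true counts are a solution when $a'=a$. We claim that every solution in a good gadget has the following properties.
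\begin{itemize}
\item[(A)] If $a'\ge a$, fewer than $r$ cells have $N_j<x(\Gamma_j)\le h+1$.
\item[(B)] If $a'\le a$, fewer than $r$ cells have $x(\Gamma_j)\le h$ and $N_j>x(\Gamma_j)$.
\end{itemize}

For (A), suppose that $Q$ is a union of $r$ such cells. If $x(Q)\le v$, take a pad with $x(Q\cup W)=v$. Then $y(Q\cup W)=1$, while $N(Q)+\hat x(W)\le v-r+\tau=a-\tau$. This contradicts \eqref{eq:c2}. If $x(Q)>v$, then $h=0$, since otherwise $r(h+1)\le2rh\le v/2$. Hence $N(Q)=0$ and $y(Q)=1$, which contradicts \eqref{eq:c1}.

For (B), suppose again that $Q$ is a union of $r$ such cells. We have $x(Q)\le rh\le a$. The last step is trivial if $h=0$, and otherwise follows from $G\le rh\le v/4$. Take a pad with $x(Q\cup W)=a$. Then $y(Q\cup W)=0$, while $N(Q)+\hat x(W)\ge a+r-\tau=a+G+\tau$. This contradicts \eqref{eq:c3}.

\textit{Voting.} A gadget without a solution abstains. Any other gadget fixes one solution and votes on every item $i$ of every cell $\Gamma_j$. It votes ``yes'' if $N_j>\hat x(\Gamma_j\setminus\{i\})$, and ``no'' otherwise. Let $S^+$ be the set of items with more than $0.55\beta T$ yes-votes, and $S^-$ the set with more than $0.55\beta T$ no-votes. These sets are disjoint by (P2).

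Let $F\subseteq S$ have size $f$, and let $a'\ge a$. In a useful pair, $\hat x(\Gamma_j\setminus\{i\})=x(\Gamma_j)-1$. So a no-vote from a useful pair comes from a cell as in (A), and the useful pairs of one gadget use distinct cells. Useful pairs thus cast fewer than $rT\le\beta fT/3$ no-votes. By (P1) and (P2), the other pairs cast at most $0.15\beta fT$ votes on $F$. Since $1/3+0.15<0.55$, we get $F\not\subseteq S^-$.

If $a'=a$, no good gadget abstains. Then $F$ receives more than $(0.9-1/3)\beta fT>0.55\beta fT$ yes-votes, so $F$ meets $S^+$. The same arguments, with (B) in place of (A), apply to sets $F$ disjoint from $S$. Writing $U=[q]\setminus S^-\supseteq S^+$, we obtain
\begin{align*}
a'\ge a&\ \Longrightarrow\ |S\setminus U|<f,\\
a'\le a&\ \Longrightarrow\ |S^+\setminus S|<f,\\
a'=a&\ \Longrightarrow\ |S\setminus S^+|<f\ \text{ and }\ |U\setminus S|<f.
\end{align*}

\textit{Output.} In the direct orientation, the decoder uses $a'=a=\ell$ and returns $S^+$. Its error is less than $2f\le E/2$.

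In the complemented orientation, it tries all $a'\in\{0,\dots,d\}$. It returns $S^+$ for any guess with $|S^+|\ge\tilde k-2f$ and $|U|\le\tilde k+2f$. Since $|\tilde k-k|\le f$, the correct guess passes this check, and every guess that passes has $k-3f\le|S^+|\le|U|\le k+3f$. If such a guess has $a'\ge a$, then $|U\setminus S|\le(k+3f)-(k-f)=4f$. So $|S^+\setminus S|\le4f$ whether $a'\ge a$ or $a'\le a$. It follows that $|S\setminus S^+|=k-|S^+|+|S^+\setminus S|\le7f$. The total error is at most $11f\le E/2$.
\end{proof}

\subsection{Encoding procedure}

The matrix contains the block of Lemma~\ref{lem:estimate}. It also contains one block for each orientation and all powers of two $K,V,E$ with $m_0<E\le K$ in the following ranges:
\begin{itemize}
\item direct orientation: $K\le128d$ and $u\le V<2u$;
\item complemented orientation: $K\le256u$ and $G\le V\le128u$.
\end{itemize}
The block is taken from Lemma~\ref{lem:coarse} if $\lambda\ge C_1G$, and from Lemma~\ref{lem:fine} otherwise. Its distribution does not depend on $S$. Under the promise $|S|\ge2u$, the complemented blocks are left out.

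\subsection{The decoding procedure}

The decoder is Algorithm~\ref{alg:dec}. If a required block is missing or a round finds no answer, it stops and returns the current set.

\begin{algorithm}[ht]
\caption{Decoding procedure for $q$ items}
\label{alg:dec}
\textbf{Input:} The outcome vector.\\
\textbf{Output:} An estimate $\hat S$ of the defective set.
\begin{algorithmic}[1]
\STATE Compute the orientation, $K$, $V$ and (if needed) $\tilde k$ as in Lemma~\ref{lem:estimate}.
\STATE Set $\hat S=\emptyset$ and $E=K$.
\WHILE{$E>m_0$}
\IF{$EV/K\ge C_1G$}
\STATE Update $\hat S$ by the linear program of Lemma~\ref{lem:coarse}.
\ELSE
\STATE Update $\hat S$ by the voting procedure of Lemma~\ref{lem:fine}.
\ENDIF
\STATE Set $E=E/2$.
\ENDWHILE
\STATE Return $\hat S$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and decoding complexity}

\begin{theorem}
\label{thr:inner}
Let $g\ge1$, $C_0G\le m_0\le d$ and $q=20d^2$. The random matrix above has $O(\Psi_C(m_0)\log^5d)$ rows. With Algorithm~\ref{alg:dec}, it $m_0$-identifies each $S\subseteq[q]$ with $u\le|S|\le d$ with probability $1-O(d^{-2}\log^3d)$. The decoding time is polynomial in $\Psi_C(m_0)$. Under the promise $|S|\ge2u$, $\Phi_C$ replaces $\Psi_C$.
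\end{theorem}

\begin{proof}
There are $O(\log^3d)$ blocks. So with the stated probability, the conclusion of Lemma~\ref{lem:estimate} holds and every block whose parameters fit $S$ succeeds. Initially $|\hat S\triangle S|=k\le K$, so we are done if $K\le m_0$. Otherwise $k>m_0/128\ge2000G$, and the computed parameters fit $S$. Each round then preserves the inequality $|\hat S\triangle S|\le E$, which proves correctness.

We now count the rows. The estimation block is within the bound, because $G>u/1000$ implies $\e^u\le\e^{2000g}\le(1+Cgd/(um_0))^g$. Every other block has
\begin{equation}
\label{eq:block}
O\Big(\big(K\sqrt V+Kg(1+Cg/\lambda)^g\big)\log^2d\Big)
\end{equation}
rows. For Lemma~\ref{lem:fine} this is immediate. For Lemma~\ref{lem:coarse} with $\lambda\ge G^2$, use $\lambda\le V$. For $C_1G\le\lambda<G^2$, use $\sqrt\lambda\le2g$ and $\e^{CG^2/\lambda}\le(1+\e^{4C}g/\lambda)^g$, which holds since $g/\lambda\le1$.

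In all blocks, $K\sqrt V=O(d\sqrt u)$. In a direct block, $1/\lambda\le128d/(um_0)$, so \eqref{eq:block} is $O(\Phi_C(m_0)\log^2d)$. In a complemented block, $g/\lambda\le K/E$ and $1\le K/E\le256u/m_0$. Since $g\le2^g$, this gives $Kg(1+Cg/\lambda)^g=O(u(Cu/m_0)^g)$ with a larger $C$. Summing over the blocks proves the bound on the rows. The time bound follows from Lemmas~\ref{lem:coarse} and~\ref{lem:fine}.
\end{proof}

\section{Complexity of proposed scheme}
\label{sec:main}

We now return to a population of $n$ items.

\subsection{Randomized decoding}

\begin{theorem}
\label{thr:rnd}
There is an absolute constant $C$ such that the following holds. Let $g\ge1$, $u\le d\le n$, $Cg\le m\le d$ and $0<\epsilon\le1/3$. There is a randomized scheme with accuracy $m$, failure probability $\epsilon$, at most
\[
t=O\Big(\Psi_C(m)\,\log^5d\,\log n\,\log\frac1\epsilon\Big)
\]
tests, and decoding time $\poly(t)$. Under the promise $|S|\ge2u$, $\Phi_C$ replaces $\Psi_C$.
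\end{theorem}

\begin{proof}
We use two standard facts. First, for a constant $0<\zeta<1/2$, there is a code $\chi:[n]\to\{0,1\}^{L}$ with $L=O(\log n)$ that can be encoded, and decoded from $\zeta L$ errors, in time $\poly(L)$~\cite{justesen}. Second, there is a random map $\phi:[n]\to[q/2]$, described by $O(\log n)$ bits and computable in time $\poly(\log n)$, under which any two items collide with probability at most $2/q$~\cite{carter}. This map is injective on $S$ with probability at least $0.95$.

Identify $[q]$ with $[q/2]\times\{0,1\}$, and let $\phi_j(i)=(\phi(i),\chi(i)_j)$ for $j\le L$. Independently of $\phi$, draw the matrix of Theorem~\ref{thr:inner} with $m_0=\zeta m/12$. For each of its pools $P$ and each $j$, test $\phi_j^{-1}(P)$.

Suppose that $\phi$ is injective on $S$. Then the outcomes for index $j$ are admissible for the $k$-set $\phi_j(S)$. Let $\hat S_j$ be the output of Algorithm~\ref{alg:dec} on these outcomes. Call $j$ \textit{bad} if the matrix does not $m_0$-identify $\phi_j(S)$. Since $d\ge C$, each $j$ is bad with probability at most $\zeta/20$. So with probability at least $0.9$, at most $\zeta L/2$ indices are bad.

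For each tag $z\in[q/2]$, the decoder forms the $L$ symbols $\{\alpha\in\{0,1\}:(z,\alpha)\in\hat S_j\}$. If at least half of them are empty, it discards $z$. Otherwise it reads each singleton as a bit and every other symbol as $0$. It decodes the resulting word and outputs the item obtained, if there is one.

Call a tag \textit{spoiled} if more than $\zeta L$ of its symbols differ from those given by the sets $\phi_j(S)$. An unspoiled tag in $\phi(S)$ yields its defective item, and every other unspoiled tag is discarded. A spoiled tag has more than $\zeta L/2$ wrong symbols at indices that are not bad, and there are at most $Lm_0$ such symbols in all. So at most $2m_0/\zeta$ tags are spoiled, and each causes at most two errors. Hence $S$ is $(m/3)$-identified with probability at least $0.85$.

Finally, use $O(\log\frac1\epsilon)$ independent copies of this scheme. With probability at least $1-\epsilon$, more than half of them $(m/3)$-identify $S$. Return an output that lies within distance $2m/3$ of more than half of the outputs. Such an output exists, and it lies within distance $m$ of $S$.
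\end{proof}

\subsection{Deterministic decoding}

\begin{theorem}
\label{thr:det}
Let $g\ge1$, $u\le d\le n$ and $Cg\le m\le d$. There exists a deterministic scheme with accuracy $m$, at most $t=O(\Psi_C(m)\,d\log^5d\log^2n)$ tests, and decoding time $\poly(t)$. Under the promise $|S|\ge2u$, $\Phi_C$ replaces $\Psi_C$.
\end{theorem}

\begin{proof}
There are at most $n^d$ defective sets. Apply Theorem~\ref{thr:rnd} with $\epsilon=n^{-d}/3$ and take a union bound.
\end{proof}

Both theorems extend to random noise. Suppose that each outcome is flipped independently with probability at most $1/3$. Repeat every test $O(\log(t/\epsilon))$ times and take majorities. Except with probability $\epsilon$, every pool outside the gap gets its correct outcome, so the resulting vector is admissible.

\section{Lower bounds}
\label{sec:lower}

The adversary will fix a default outcome for every pool and depart from it only when forced to. We first bound how often it is forced.

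\begin{lemma}
\label{lem:binomial}
Let $H$ be a binomial variable with mean $\mu>0$. For $j\in\mathbb Z$, let $\pi_j=\min\{\Pr[H\le j],\Pr[H\ge j+G]\}$. Then
\[
\pi_j\le\Big(1+\frac g{56\mu}\Big)^{-g},\qquad
\sum_j\pi_j\le\frac{C\mu}{g}\Big(1+\frac g{56\mu}\Big)^{-g},\qquad
\sum_j\pi_j\le\sqrt\mu.
\]
\end{lemma}

\begin{proof}
The last bound holds because $\sum_j\min\{\Pr[H\le j],\Pr[H>j]\}\le\Ex|H-\mu|$.

Suppose that $\mu\le G/10$. Since $\pi_j=0$ for $j<0$,
\[
\sum_j\pi_j\le\Ex(H-g)_+\le\Ex\binom HG\le\Big(\frac{\e\mu}{G}\Big)^{G}\le\frac{\e\mu}{G}\Big(1+\frac G{4\mu}\Big)^{-g}.
\]
This gives the first two bounds.

Suppose that $\mu>G/10$. By the Chernoff bound, a deviation of $z$ from $\mu$ in a given direction has probability at most $\e^{-\psi(z)}$, where $\psi(z)=z^2/(2\mu+z)$. The function $\psi$ is superadditive, since $\psi(z)/z$ increases. One of the two events that define $\pi_j$ requires a deviation of $G/2+|j+G/2-\mu|$. As $\psi(G/2)\ge g^2/(28\mu)$, we get
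\[
\pi_j\le\e^{-g^2/(28\mu)}\,\e^{-\psi(|j+G/2-\mu|)}.
\]
The last factors sum to $O(\sqrt\mu)$. The claims now follow from $\sqrt\mu\,\e^{-g^2/(56\mu)}=O(\mu/g)$ and $\e^{-g^2/(56\mu)}\le(1+g/(56\mu))^{-g}$.
\end{proof}

\subsection{Non-adaptive schemes}

\begin{theorem}
\label{thr:lower}
There is an absolute constant $c>0$ such that the following holds. Let $g\ge1$, $d\ge4u$ and $n\ge64d^2$, and let $1\le m\le d/8$ be an integer. Every randomized scheme with $t$ tests, accuracy $m$ and failure probability $1/3$ satisfies
\[
t\log(t+1)\ge c\,\Psi_c(m)\log n.
\]
Under the promise $|S|\ge2u$, the same holds with $\Phi_c$.
\end{theorem}

\begin{proof}
\textit{A counting bound.} Fix an integer $s\ge2m$. Choose a permitted size $k\ge s$, possibly at random, and draw $k$ independent uniform samples from $[n]$. They are distinct with probability at least $1-1/128$, and in that case they form $S$. By averaging, some fixed matrix and decoder have the following property: with probability at least $0.66$, the samples are distinct and $S$ is $m$-identified.

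Let $X$ be the list of the first $k-s$ samples. For a pool $P$, let $N(P)$ be the number of all samples in $P$, counted with multiplicity, and put
\[
\pi(P)=\min\big\{\Pr[N(P)\ge u\mid X],\ \Pr[N(P)\le\ell\mid X]\big\}.
\]
The default outcome of $P$ is negative if the first probability is the smaller one, and positive otherwise. It depends only on $X$ and $P$. Given $X$, it is forbidden with probability $\pi(P)$.

Suppose that $\Ex\pi(P)\le\bar\pi$ for all pools. With probability at least $0.9$, at most $10t\bar\pi$ outcomes differ from their defaults. The output then belongs to a list of at most $(t+1)^{10t\bar\pi}$ sets that is determined by $X$. A correct output has at most $2d$ items and contains at least $s/2$ of the last $s$ samples. For a fixed set, this has probability at most $2^s(2d/n)^{s/2}\le n^{-s/4}$. Hence $(t+1)^{10t\bar\pi}n^{-s/4}\ge1/2$, and so
\begin{equation}
\label{eq:counting}
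t\log(t+1)\ge\frac{s\log n}{80\,\bar\pi}.
\end{equation}
It suffices to derive each of the three terms of $\Psi$ from \eqref{eq:counting}.

\textit{The second term.} Let $k$ be uniform on the integers in $[d/2,d]$, so that $k\ge2u$, and let $s\le d/4$. Consider a nonempty pool with $pn$ items, and put $\omega=pd$. Let $N_0$ be the number of samples of $X$ in the pool. The last $s$ samples contribute an independent binomial variable with mean $\mu=\omega s/d$. In the notation of Lemma~\ref{lem:binomial}, $\pi(P)=\pi_{\ell-N_0}$. Therefore
\begin{equation}
\label{eq:product}
\Ex\pi(P)\le\max_{j\le\ell}\Pr[N_0=j]\cdot\sum_j\pi_j.
\end{equation}
For every $j\ge0$ we have $\sum_{k'\ge0}\Pr[\mathrm{Bin}(k',p)=j]=1/p$. So $\Pr[N_0=j]\le2/\omega$. If $\omega\ge64u$, then $k-s\ge d/4$ and the Chernoff bound give
\[
\Pr[N_0\le\ell]\le\e^{-\omega/32}\le\frac{64}{\omega}\Big(\frac{64u}{\omega}\Big)^{u}\le\frac{64}{\omega}\Big(\frac{64u}{\omega}\Big)^{g}.
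\]
By \eqref{eq:product} and Lemma~\ref{lem:binomial}, every pool satisfies
\[
\Ex\pi(P)\le\frac{Cs}{dg}\Big(\max\Big\{1,\frac{\omega}{64u}\Big\}\Big(1+\frac{gd}{56\,\omega s}\Big)\Big)^{-g}\le\frac{Cs}{dg}\Big(1+\frac{gd}{3584\,us}\Big)^{-g}.
\]
Taking $s=2m$ in \eqref{eq:counting} gives the second term.

\textit{The first term.} Keep the same $k$ and take $s=\lfloor d/4\rfloor$. If $\omega\ge u/4$, then \eqref{eq:product} gives $\Ex\pi(P)\le(2/\omega)\sqrt{\omega/4}\le2/\sqrt u$. If $\omega<u/4$, then $\Ex\pi(P)\le\Pr[N(P)\ge u]\le1/u$ by Chebyshev's inequality. So \eqref{eq:counting} gives the term $d\sqrt u$. This completes the proof under the promise.

\textit{The third term.} If $m>u/4$ and $c\le1/4$, this term is at most $u$ and there is nothing to prove. Otherwise take $k=u$ and $s=2m\le u/2$. Consider a pool that omits $pn$ items. If it omits a sample of $X$, then $\pi(P)=0$. If not, the event $N(P)\le\ell$ requires it to omit $G$ of the last $s$ samples. Hence
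\[
\Ex\pi(P)\le\e^{-pu/2}\Big(\frac{\e ps}{G}\Big)^G\le\Big(\frac{2s}{u}\Big)^G,
\]
where the last step maximizes over $p\ge0$. Now \eqref{eq:counting} gives the term $u(u/(4m))^g$.
\end{proof}

\subsection{Adaptive algorithms}

\begin{theorem}
\label{thr:adaptive}
Let $g\ge1$, $4u\le d\le n$ and $1\le m\le d/800$. Suppose that a randomized adaptive algorithm makes at most $t$ tests. Suppose also that, for every $S$ with $2u\le|S|\le d$ and every admissible way of answering, it misclassifies at most $m$ items with probability at least $2/3$. Then
\[
t\ge\frac12\Big(1+\frac{gd}{2240\,um}\Big)^g.
\]
\end{theorem}

\begin{proof}
Form $S$ by deleting each item of $[d]$ independently with probability $\eta=20m/d\le1/40$. Then $|S|\ge d/2\ge2u$ with probability at least $0.95$. A fixed output misclassifies each item of $[d]$ independently with probability at least $\eta$. By Chebyshev's inequality, it lies within distance $m$ of $S$ with probability at most $0.06$.

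Let $\pi^*=(1+g/(112u\eta))^{-g}$. A pool with $z$ items of $[d]$ has $z-\mathrm{Bin}(z,\eta)$ defective items. If $z\le2u$, then by Lemma~\ref{lem:binomial} one of its two outcomes is forbidden with probability at most $\pi^*$. For $z=2u$ the positive outcome has this property, because the count is at least $u$ with probability more than $1/2$. By monotonicity, the positive outcome also has it for all $z>2u$. So every pool has a default outcome that is forbidden with probability at most $\pi^*$. The adversary gives the default whenever it is allowed.

Fix the coins of the algorithm. The default outcomes lead to a fixed sequence of at most $t$ pools and a fixed output. The actual run differs from this one with probability at most $t\pi^*$. Hence $\frac23\cdot0.95\le0.06+t\pi^*$, which proves the theorem.
\end{proof}

\begin{cor}
\label{cor:budget}
There is an absolute constant $C$ such that the following holds. Let $4u\le d\le n$ and $(d\log n)^C\le t\le\e^g$, and assume the promise $|S|\ge2u$. The best accuracy attainable with $t$ tests is
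\[
\Theta\Big(\min\Big\{d,\ \frac{g^2d}{u\log t}\Big\}\Big).
\]
The upper bound is attained by a deterministic non-adaptive scheme with decoding time $\poly(t)$. The lower bound holds for randomized adaptive algorithms with success probability $2/3$.
\end{cor}

\begin{proof}
Let $m^*=g^2d/(u\log t)$. Then $m^*\ge g\ge\log t\ge C$.

For the upper bound, let $m=C'm^*$ with $C'$ a large constant. If $m\ge d$, return the empty set. Otherwise apply Theorem~\ref{thr:det}. The $g$th power in $\Phi$ is at most $\sqrt t$ if $C'$ is large, and the remaining factors are at most $\sqrt t$ if $C$ is large.

For the lower bound, let $m=\lfloor c\min\{d,m^*\}\rfloor$ with $c$ a small constant. If $C\ge1/c$, then $m\ge1$. Since $(\log t)/g\le1$, Bernoulli's inequality gives
\[
\Big(1+\frac{gd}{2240\,um}\Big)^g\ge\Big(1+\frac1{2240c}\Big)^{\log t}\ge t^2>2t.
\]
By Theorem~\ref{thr:adaptive}, accuracy $m$ cannot be reached with $t$ tests.
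\end{proof}

\section{Conclusion}
\label{sec:cls}

We gave efficiently decodable NATGT schemes for all thresholds and all positive gaps. For $d\ge4u$, $n\ge64d^2$ and $Cg\le m\le d/8$, the randomized scheme is optimal up to a constant factor in the accuracy and a factor $O(\log t\log^5d)$ in the number of tests. Several problems remain. The first is to decide whether deterministic schemes need the extra factor $d$ when the thresholds grow. The second is to find explicit matrices and a decoder whose time is nearly linear in $t$. The third is to reach exactly $g$ false positives and $g$ false negatives in time $\poly(t)$.

\end{document}
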